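# UNDECIDABLE INFORMATION REQUIREMENTS IN INFLUENCE DIAGRAMS WITH MISSING OUTCOME SETS

Claude

*Autonomous unpublished manuscript*

An influence diagram is usually drawn before all of its outcomes and distributions are assessed. Its graph shows which missing data might matter, but the data already in hand can settle a decision sooner. We ask whether this can be recognized: is one alternative for the first decision optimal however the diagram is completed with finite outcome sets? Known methods decide the question if every observed chance variable has its outcomes. We prove that it becomes undecidable when one observed variable, along with some unobserved ones, lacks them. This holds on a fixed graph with two decisions whose alternatives are given. When several observed variables and some later decisions lack outcomes, approximation fails as well. For any $\varepsilon>0$, with utilities 0 and 1, no algorithm can distinguish a diagram in which one alternative is always optimal from one in which each alternative can lose $1-\varepsilon$. It follows that every procedure that never omits a needed distribution must sometimes request almost all of the distributions when none is needed. The constructions have one decision maker with perfect recall, and they use deterministic nodes whose functions are missing.

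*Subject classification:* Decision analysis: incomplete models and information requirements. Networks/graphs: influence diagrams. Mathematics: undecidability.

---

Assessment is the expensive part of a decision analysis. For each variable, someone must choose the distinctions worth making and then attach probabilities to them. An analyst would like to stop as soon as no further assessment could change the decision at hand, and would like the computer that stores the model to say when that point has been reached.

Shachter (1988) posed this problem for partially specified influence diagrams. He distinguished two kinds of missing data, outcomes and distributions, and computed from the graph the nodes for which each is required. He also observed that these sets can be too large, since a model can have properties that its graph does not display. This paper examines how much can be gained by reading the data as well as the graph. The answer depends on his distinction. Missing distributions alone never make the problem undecidable. Missing outcomes for an observed variable can.

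The analysis based on the graph is now well developed. Geiger, Verma and Pearl (1990) identified the data relevant to an inference problem, and Shachter (1998) gave a linear-time method that also covers decisions. Nielsen and Jensen (1999) and Nilsson and Lauritzen (2000) gave criteria for discarding observations. Van Merwijk, Carey and Everitt (2022) proved the latter criterion complete for chance variables, in a class that includes all diagrams with perfect recall. Their result does not restrict the model to agree with data that have already been assessed.

There are also methods that use such data. When the outcomes are fixed, one can compute with bounds on the probabilities (Breese and Fertig 1990). When only unobserved variables lack outcomes, a computable number of outcomes is enough for each (Rosset, Gisin and Wolfe 2018; Zhang, Tian and Bareinboim 2022). A signal that does nothing but inform a decision can be replaced by a recommended action (Kamenica and Gentzkow 2011). We show that no computable bound of this kind extends to observed variables in general.

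The nearest undecidability results known to us need something that an ordinary influence diagram lacks. Madani, Hanks and Condon (2003) use an unbounded planning horizon. Li (2024) requires the same variables to satisfy two different networks. We use a single acyclic graph of fixed size.

Several of our tools are borrowed. The description of a tiling by successor functions goes back to Kahr, Moore and Wang (1962). Writing an arbitrary number as the sum of two random ones is the self-correction device of Blum, Luby and Rubinfeld (1993), and comparing two distributions through a guess at a hidden coin is standard in cryptography (Goldwasser and Micali 1984). Our second construction follows Hatami and Norine (2011) in representing integers by the corners of a convex region found by Bollobás (1976). What we add is a way to make the decision maker's own optimization enforce these structures on tables that are otherwise arbitrary.

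Section 1 gives an example and Section 2 the definitions. Section 3 treats the decidable case. Sections 4 and 5 prove the result on approximation and draw its consequences for information requirements. Section 6 shows that one observed variable is enough for undecidability, and Section 7 concludes.

## 1. An Example

A firm can buy a used transformer whose Condition is good or bad. If it buys, it will read an inspection Report and then install or resell the unit. Installing yields 10 if the unit is good and $-10$ if it is bad. Reselling yields $-1$, and not buying yields 0. The graph has an arc from Condition to Report. Nobody has yet said what a report can contain or how reliable it is.

According to the graph, we need outcomes and a distribution for Report. Suppose, however, that the unit is good with probability 0.6. Buying and installing is then worth 2 even if the report is ignored, so the firm should buy, and no more assessment is needed for that decision. If the probability is 0.4, buying is worth $-1$ with a useless report and 3.4 with a perfect one. Now the missing data matter.

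Here we could have searched all possible reports. Outcomes that lead to the same action can be merged, so two are enough. Suppose instead that the report also goes to an insurer, whose premium depends on the report and on facts the firm never sees. Two reports that lead to the same action can then have different effects, and merging them changes the model. Our constructions exploit this difficulty.

## 2. Partially Specified Diagrams

An *influence diagram* is an acyclic directed graph with chance nodes, decision nodes and one value node. Each chance or decision node $j$ has a finite, nonempty set of outcomes $\Omega_j$, which for a decision are its alternatives. A chance node has a distribution $\pi_j$ given its conditional predecessors $C(j)$. If the node is marked *deterministic*, this distribution is given by a function. The value node holds a utility $u(X_J)$.

The decisions are made in a fixed order by one decision maker, who remembers all earlier choices and observations. A chance node is *observed* if it has an arc into some decision.

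In a *partially specified* diagram the graph and the deterministic marks are present, but some outcome sets and distributions are missing. We call a node *open* if its outcome set is missing. A distribution can be present only if neither its node nor any conditional predecessor is open. The utility is always present, so no node in $J$ is open, and all given numbers are rational. The first decision is not open. Except in Corollary 3, nothing is observed before it.

A *completion* supplies finite outcome sets and distributions wherever they are missing, respecting the deterministic marks. For a completion $c$, let $v_c(a)$ be the maximal expected utility when the first decision is $a$. Thus later decisions are made optimally for the completed model. We omit $c$ when it is clear.

The data *suffice* if some alternative $a$ maximizes $v_c$ for every completion $c$. This is equivalent to the vanishing of the *minimax regret*,

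$$\min_a\ \sup_c\ \Big[\max_b v_c(b)-v_c(a)\Big].$$

The distribution of a node is *needed* if two completions that differ only in that distribution have no optimal first alternative in common. If the data suffice, no distribution is needed. A *screening procedure* is an algorithm that, given any partially specified diagram, returns a set of nodes that includes all those whose distributions are needed. Procedures that find the required distributions from the graph are of this kind, but a screening procedure may also read the data and take as long as it likes.

## 3. The Decidable Case

We begin with what can be done. The following proposition adapts the argument of Rosset, Gisin and Wolfe to decisions. We include it to locate the boundary.

**Proposition 1. (Observed Outcomes Given).** *For diagrams in which no observed chance node is open, it is decidable whether the data suffice, and the minimax regret can be computed to any accuracy.*

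**Proof.** We replace any completion by one with computably bounded outcome sets and the same values $v(a)$.

Let $\omega$ be the number of joint outcomes of the observed chance variables. For each first alternative, fix an optimal nonrandomized policy. Under that policy every decision is a function of those variables, so it takes at most $\omega$ values. Delete from each open decision the alternatives that none of these policies uses. No $v(a)$ changes.

Let $d$ list the decisions, $x$ the open chance variables, and $y$ the other chance variables. Since $x$ is neither observed nor an argument of $u$, every expected utility is determined by the array

$$p(y\mid d)=\sum_x\prod_j\pi_j ,$$

where the product is over the chance nodes. We now have a computable bound $\ell$ on the number of its entries.

Take an open probabilistic node $j$. Its distribution is a mixture of functions from $\Omega_{C(j)}$ to $\Omega_j$, and the array is linear in $\pi_j$. By Carathéodory's theorem, a mixture of at most $\ell+1$ functions gives the same array. Make this replacement at each such node in turn.

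Next visit the open chance nodes, predecessors first, and delete the outcomes that are impossible for all remaining values of the predecessors. At most $(\ell+1)|\Omega_{C(j)}|$ outcomes remain at node $j$, which gives a computable bound by induction. No given distribution is affected, since none involves an open node.

There are finitely many choices of sizes within these bounds. For each choice, $v(a)$ is the maximum of finitely many polynomials in the missing probabilities. Whether the minimax regret is at most a given rational number is therefore a first-order statement about the real field, and such statements are decidable (Tarski 1951). ∎

The same argument applies to an inference problem $\Pr\{f_0(X_J)\mid X_K\}$ with $f_0$ given and no open node in $J\cup K$. We can decide whether all completions give the same answer wherever it is defined.

## 4. Decisions that Test a Tiling

A *tile system* consists of a finite, nonempty set $\Theta$ and two relations $\Gamma_1,\Gamma_2\subseteq\Theta\times\Theta$. A *periodic tiling* is a map $\tau:\mathbb Z_n^2\to\Theta$, for some $n\ge1$, such that

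$$(\tau(s,t),\tau(s+1,t))\in\Gamma_1\quad\text{and}\quad(\tau(s,t),\tau(s,t+1))\in\Gamma_2$$

for all $s,t$. It is undecidable whether a tile system has a periodic tiling (Gurevich and Koryakov 1972).

We would like a completion to exhibit a tiling, and the decision maker to check it by choosing coordinates from open sets of alternatives. The obstacle is that a completion could offer a finite patch. We must force every coordinate that can be chosen to have a successor that can also be chosen. A random test forces this only for most coordinates, and a large patch would pass.

We therefore name a coordinate by two alternatives, intended as shares whose sum is the coordinate. Any successor can be written with shares that each look random. If the decision maker has alternatives for most random shares, then she can name every successor. If she does not, she will do poorly at a second task, which is to copy random shares.

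The first decision $D$ chooses between these two tasks, *audit* and *match*. The other nodes are listed in Table I. The index $k\in\{1,2\}$ denotes an axis and $i\in\{1,2\}$ a share. We write $A_k=(A_{k1},A_{k2})$ and $A=(A_1,A_2)$, and likewise for $B$.

**Table I. One test (27 nodes)**

| Node | Type | Outcomes | Conditional predecessors |
|---|---|---|---|
| $U$ | probabilistic | open | none |
| $H$ | probabilistic | open | $D,U$ |
| $Z$ | fair coin | $0,1$ | none |
| $V$ | probabilistic | open | $U,Z,A$ |
| $A_{ki},B_{ki}$ | decision | open | |
| $G$ | decision | $0,1$ | |
| $L_{ki}$ | deterministic | $0,1$ | $A_{ki},B_{ki}$ |
| $P_{ki}$ | deterministic | $0,1$ | $U,B_{ki}$ |
| $Q_k$ | deterministic | $0,1$ | $V,B_{k2}$ |
| $S_k$ | deterministic | $0,1$ | $A_k,B_k$ |
| $T$ | deterministic | $\Theta$ | $A$ |
| $T'$ | deterministic | $\Theta$ | $B$ |

Only $Z$ has a given distribution. After choosing $D$, the decision maker observes $H$ and makes the four decisions $A$. She then observes $V$ and chooses $G$. Finally she observes $U$ and makes the four decisions $B$.

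The *match succeeds* if $L_{ki}=P_{ki}=1$ for all $k,i$. The *audit succeeds* if $G=Z$ or if one of the following *faults* occurs, for some axis $k$ with other axis $l$:

1. $Z=0$, $P_{k2}=1$ and $Q_k=0$.
2. $Z=1$, $P_{k1}=Q_k=1$ and $S_k=0$.
3. All four nodes $L$ equal 1, and $T\ne T'$.
4. $S_k=L_{l1}=L_{l2}=1$ and $(T,T')\notin\Gamma_k$.

These events involve no open node, so a utility can be defined from them.

**Lemma 1. (With a Tiling).** *If there is a periodic tiling, the test has a completion with two properties. After $D=\text{match}$, some policy makes the match succeed with certainty. After $D=\text{audit}$, every policy makes the audit succeed with probability $1/2$.*

**Proof.** Let $\tau$ be defined on $\mathbb Z_n^2$. Give each open decision the alternatives $\mathbb Z_n$, and let $U=(U_{ki})$ be uniform on $\mathbb Z_n^4$. Let $H$ equal $U$ after match and a fixed symbol after audit. Let $V=(V_1,V_2)$, where

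$$V_k=\begin{cases}U_{k2}&\text{if }Z=0,\\ A_{k1}+A_{k2}+1-U_{k1}&\text{if }Z=1.\end{cases}$$

Let $L_{ki}$, $P_{ki}$, $Q_k$ and $S_k$ indicate, respectively, the equations

$$B_{ki}=A_{ki},\qquad B_{ki}=U_{ki},\qquad B_{k2}=V_k,\qquad B_{k1}+B_{k2}=A_{k1}+A_{k2}+1 .$$

Put $T=\tau(A_{11}+A_{12},A_{21}+A_{22})$, and define $T'$ from $B$ in the same way.

The choice $A=B=U$ makes the match succeed. Faults 1 and 2 are excluded by the definition of $V$, and Faults 3 and 4 by the definitions of $T$ and $T'$. After audit, $A$ is independent of $(U,Z)$. Given $A$ and either value of $Z$, the variable $V$ is uniform on $\mathbb Z_n^2$. Hence $G$ is independent of $Z$. ∎

**Lemma 2. (Without a Tiling).** *Suppose there is no periodic tiling. In every completion of the test there is a set $\Lambda$ of outcomes of $U$ such that the match can succeed only if $U\in\Lambda$, while some policy makes the audit succeed whenever $U\in\Lambda$.*

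**Proof.** We use the name of a deterministic node for its function. Call an alternative $b$ of $B_{ki}$ *anchored* if $L_{ki}(a,b)=1$ for some alternative $a$ of $A_{ki}$. Let $\Lambda$ consist of the outcomes $w$ such that, for every $k,i$, some anchored $b$ has $P_{ki}(w,b)=1$. A successful match exhibits such alternatives, so it requires $U\in\Lambda$.

Faults 3 and 4 depend only on $A$ and $B$. If some choice of $A$ and $B$ produces either fault, that choice makes the audit succeed with certainty. Assume that no choice does.

Call a value $a$ of the pair $A_k$ *terminal* if $S_k(a,b)=0$ whenever both components of $b$ are anchored. We claim that at least one axis has a terminal value.

Suppose not. For each $k$ and each value $a$ of $A_k$, select $b$ with anchored components and $S_k(a,b)=1$. Then select a value $a'$ of $A_k$ with $L_{ki}(a'_i,b_i)=1$ for $i=1,2$. The map $a\mapsto a'$ acts on a finite set, so it has a cycle. We obtain periodic sequences $a_k^t,b_k^t$, for $t\in\mathbb Z$, with

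$$S_k(a_k^t,b_k^{t+1})=1\quad\text{and}\quad L_{ki}(a_{ki}^t,b_{ki}^t)=1 .$$

Since Fault 3 never occurs, we can define

$$\tau(s,t)=T(a_1^s,a_2^t)=T'(b_1^s,b_2^t).$$

The choice $A=(a_1^s,a_2^t)$, $B=(b_1^{s+1},b_2^t)$ gives $S_1=L_{21}=L_{22}=1$. Since Fault 4 never occurs, $(\tau(s,t),\tau(s+1,t))\in\Gamma_1$. The second axis is symmetric. A common multiple of the two cycle lengths is a period of $\tau$ in both directions. This contradiction proves the claim.

The auditing policy sets $A_k$ to a terminal value on such an axis $k$. Choices that we do not mention are arbitrary. There are two cases, which the decision maker can distinguish on observing $V$. In describing the final choices we assume $U\in\Lambda$.

*Case 1: some anchored alternative $b$ of $B_{k2}$ has $Q_k(V,b)=1$.* Choose $G=0$. After observing $U$, choose $B_{k2}=b$ and an anchored $B_{k1}$ with $P_{k1}=1$. If $Z=0$, the guess is correct. If $Z=1$, Fault 2 occurs, because $A_k$ is terminal.

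*Case 2: there is no such alternative.* Choose $G=1$. After observing $U$, choose an anchored $B_{k2}$ with $P_{k2}=1$. Necessarily $Q_k=0$. If $Z=1$, the guess is correct. If $Z=0$, Fault 1 occurs. ∎

**Theorem 1. (Undecidability with a Gap).** *For each $r\ge1$ there is a graph with $27r+2$ nodes and a computable family of partially specified diagrams on it, with utilities in $\{0,1\}$, $3r$ open observed chance nodes and $8r$ open decisions. The first decision has two alternatives, audit and match. Each member satisfies exactly one of the following conditions, and no algorithm can determine which.*

*(a) Audit is optimal in every completion.*

*(b) Each alternative falls short of the other by at least $1-2^{-r}$ in some completion.*

**Proof.** Given a tile system, run $r$ copies of the test in sequence, sharing $D$ and the value node. The utility is 1 if the chosen task succeeds in all copies, and 0 otherwise. The graph does not depend on the tile system.

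Suppose there is no periodic tiling, and fix a completion. Apply Lemma 2 to each copy, and let $\lambda$ be the probability that every copy of $U$ lies in its set $\Lambda$. These nodes have no predecessors, so $\lambda$ does not depend on the policy. Then

$$v(\text{match})\le\lambda\le v(\text{audit}),$$

which is (a).

Suppose there is a periodic tiling. Complete every copy as in Lemma 1. The history of earlier copies is independent of the current $(U,Z)$, so $v(\text{match})=1$ and $v(\text{audit})=2^{-r}$. For a second completion, make every $L_{ki}$ identically zero and put $V=Z$ in every copy. Then $v(\text{match})=0$ and $v(\text{audit})=1$. This is (b).

An algorithm that distinguished (a) from (b) would decide the existence of a periodic tiling. ∎

The difficulty does not come from ties. Take $r=1$ and pay $2/3$ for a successful match. A constant guess shows that $v(\text{audit})\ge1/2$. Without a periodic tiling, audit then leads in every completion by at least

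$$\max(1/2,\lambda)-2\lambda/3\ \ge\ 1/6 .$$

With a periodic tiling, match leads by $1/6$ in the completion of Lemma 1.

## 5. Consequences for Information Requirements

When utilities lie in $[0,1]$, the constant $1/2$ estimates the minimax regret with error at most $1/2$. Over all partially specified diagrams, no algorithm has a better guarantee.

**Corollary 1. (Estimating Regret).** *For no $\varepsilon<1/2$ is there an algorithm that estimates within $\varepsilon$ the minimax regret of every partially specified diagram with utilities in $[0,1]$.*

**Proof.** Choose $r$ with $1-2^{-r}>2\varepsilon$. The minimax regret is zero in case (a) and exceeds $2\varepsilon$ in case (b). ∎

The next result limits every attempt to sharpen the graphical sets by using the data.

**Corollary 2. (Unavoidable Overstatement).** *For every screening procedure and every $s\ge1$, there is a partially specified diagram with $s+29$ nodes in which the data suffice, but for which the procedure requests at least $s$ missing distributions.*

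**Proof.** Take $r=1$. Add unobserved probabilistic nodes $W_1,\dots,W_s$ with outcomes $\{0,1\}$, no predecessors and no distributions. Multiply the utility of match by $W_1\cdots W_s$. Without a periodic tiling, audit remains optimal in every completion.

With a periodic tiling, use the completion of Lemma 1 and let every $W_j$ equal 1 with certainty. Match is the only optimal alternative. If any one $W_j$ is instead certain to be 0, audit is the only optimal alternative. Thus all $s$ distributions are needed, and the procedure requests them.

If it requested all $s$ only when a periodic tiling exists, it would decide that question. So it also requests them for some system with no periodic tiling. ∎

An observation has *positive value* for a decision if deleting the arc between them lowers the maximal expected utility. The criterion of van Merwijk, Carey and Everitt determines whether this happens in some model on a given graph. It has no effective counterpart for partially specified diagrams.

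**Corollary 3. (Value of an Observation).** *On a fixed graph with 30 nodes, it is undecidable whether a fair coin observed before the first decision has positive value for that decision in some completion.*

**Proof.** In the preceding construction take $s=1$, make $W_1$ a fair coin, and reveal it before $D$. Without a periodic tiling, audit is optimal for both outcomes of the coin, so the observation has no value. With a periodic tiling, the completion of Lemma 1 has value $3/4$ when $D$ can depend on the coin and $1/2$ when it cannot. ∎

## 6. One Observed Variable

Theorem 1 relies on decisions whose alternatives have not been listed. We now list all alternatives and allow only one observed chance variable. By Proposition 1, that variable must be open.

The plan is to make certain moments behave like $1/n$ and $1/n^2$ for an integer $n$. The decision maker is offered a guess and some bets. They are worthless in the intended completions, and in any other they compensate her for the deviation of the moments. The integers come from the following lemma, whose proof is the smoothing argument used for the inequality of Bollobás.

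**Lemma 3. (Moments of Random Vectors).** *Let $\psi_0,\psi_1,\psi_2$ be independent, identically distributed unit vectors in a real inner product space, each taking at most $h$ values. Put $\kappa_i=\langle\psi_i,\psi_{i+1}\rangle$, with indices modulo 3. Then $(\mathrm E\{\kappa_0^2\},\mathrm E\{\kappa_0\kappa_1\kappa_2\})$ lies in the convex hull $\mathcal C_h$ of the points $(1/n,1/n^2)$, $n=1,\dots,h$.*

**Proof.** In orthonormal coordinates, $\rho=\mathrm E\{\psi_0\psi_0^{\mathsf T}\}$ is positive semidefinite, with trace 1 and rank at most $h$. The two moments are $\operatorname{tr}\rho^2$ and $\operatorname{tr}\rho^3$. They therefore equal $\sum p_a^2$ and $\sum p_a^3$ for a probability vector $p$ with $h$ coordinates.

Fix a linear combination of these two sums. Among the probability vectors that minimize it, choose one with the fewest positive coordinates. Suppose two positive coordinates differ, and let their sum be $\sigma$ and their product $z$. Their squares add to $\sigma^2-2z$ and their cubes to $\sigma^3-3\sigma z$.

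With $\sigma$ fixed, the objective is affine in $z$ and is minimized at an interior point of $[0,\sigma^2/4]$. It is therefore constant, and moving to $z=0$ removes a positive coordinate. This contradiction shows that the minimizer is uniform on its support. Every linear function thus attains its minimum at one of the listed points, and the lemma follows by separation. ∎

We next prepare an undecidable problem. Fix a recursively enumerable set $\mathcal K$ of positive integers that is not decidable. There is an integer polynomial $f$ such that $t\in\mathcal K$ exactly when $f(t,z)=0$ for some vector $z$ of positive integers (Matiyasevich 1970; Davis 1973).

Rewrite this equation with positive coefficients on both sides, and introduce a variable for every intermediate value. We get a fixed system in positive integers $n_1,\dots,n_m$, with $n_1$ standing for $t$. Its equations have the forms $n_a=1$, $n_a=n_b$, $n_a+n_b=n_c$ and $n_an_b=n_c$, where $a\ne b$.

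Let $p_t$ be $(n_1-t)^2$ plus the squared differences of the two sides of all these equations. It has degree at most two in each variable, and so does the polynomial

$$q_t(x)=x_1^2\cdots x_m^2\,\big[\,2p_t(1/x_1,\dots,1/x_m)-1\,\big].$$

For a vector $n$ of positive integers, write $1/n=(1/n_1,\dots,1/n_m)$. Then $q_t(1/n)$ is negative if $p_t(n)=0$ and positive otherwise. A negative value exists exactly when $t\in\mathcal K$.

Form $\hat q_t(x,y)$ by replacing each $x_j^2$ in the expansion of $q_t$ with $y_j$. This function is affine in each pair $(x_j,y_j)$. Let $\|q_t\|$ be the sum of the absolute values of the coefficients, and put $M=72m\|q_t\|$.

The chance nodes of the diagram are shown in Table II, where $j=1,\dots,m$ and $i\in\mathbb Z_3$. Only $Z$ has a given distribution, and only $V$ is observed.

**Table II. Chance nodes of the diagram with one observation**

| Node | Type | Outcomes | Conditional predecessors |
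|---|---|---|---|
| $R,\ U_{ji}$ | probabilistic | open | none |
| $Z$ | uniform | $\mathbb Z_3$ | none |
| $V$ | probabilistic | open | $Z$ and all $U_{ji}$ |
| $S_{ji}$ | deterministic | $\pm1$ | $U_{ji},R$ |
| $F_{ji}$ | deterministic | $0,1$ | $U_{ji},U_{j,i+1}$ |
| $S'_j,\ S''_j$ | deterministic | $\pm1$ | $V,R$ |
| $F'_j$ | deterministic | $0,1$ | $V$ |

The first decision is to *accept* or *decline*. The second, made after observing $V$, selects a guess $G\in\mathbb Z_3$ together with bets $b_1,\dots,b_m\in\{-1,1\}$.

Let $Y$ be the event that

$$(S'_j,S''_j,F'_j)\ne(S_{jZ},S_{j,Z+1},F_{jZ})\quad\text{for some } j .$$

Let $\Phi$ be $\hat q_t$ evaluated at $x_j=F_{j0}$ and $y_j=F_{j0}F_{j1}F_{j2}$. Declining has utility zero. Accepting has utility

$$\Phi+M\Big[\mathbf 1_Y+\big(\mathbf 1_{G=Z}-\tfrac13\big)+\sum_j b_j\,(F'_j-S'_jS''_j)\Big].$$

In a given completion, define

$$x_j=\mathrm E\{F_{j0}\},\qquad y_j=\mathrm E\{F_{j0}F_{j1}F_{j2}\},$$

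$$\delta=\Pr\{Y\},\qquad \beta_j=\mathrm E\,\big|\mathrm E\{F'_j-S'_jS''_j\mid V\}\big| .$$

Let $1/3+\gamma$ be the best probability of guessing $Z$ from $V$. The numbers $\delta$, $\gamma$ and $\beta_j$ are nonnegative, and we denote their sum by $\Delta$. The groups of nodes $F_{ji}$ for different $j$ are independent, and the guess and bets can be optimized separately. Hence

$$v(\text{accept})=\hat q_t(x,y)+M\Delta. \tag{1}$$

**Lemma 4. (Bounding the Deviation).** *In every completion, and for every $j$, there is a point $(x_j^*,y_j^*)\in\mathcal C_{|\Omega_V|}$ with $|x_j-x_j^*|\le72\Delta$ and $|y_j-y_j^*|\le72\Delta$.*

**Proof.** Drop the index $j$, and discard outcomes of $R$ with probability zero. For functions of $R$, put

$$\langle f,g\rangle=\mathrm E\{f(R)g(R)\},\qquad d(f,g)=\Pr\{f(R)\ne g(R)\}.$$

Functions with values $\pm1$ are unit vectors. Let $\varphi_i=S_i(U_i,\cdot)$ and $\delta_i=\Pr\{Y\mid Z=i\}$, so that $\sum_i\delta_i=3\delta$.

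We first use the bets to compare $F_i$ with $\langle\varphi_i,\varphi_{i+1}\rangle$. When $Z=i$, the variables $F_i-S_iS_{i+1}$ and $F'-S'S''$ lie in $[-1,2]$ and agree outside $Y$. The node $R$ is independent of $Z$, $V$ and all the nodes $U$ taken together. Averaging first over $R$ gives

$$\mathrm E\,|F_i-\langle\varphi_i,\varphi_{i+1}\rangle|\ \le\ \mathrm E\big\{\,|F'(V)-\langle S'(V,\cdot),S''(V,\cdot)\rangle|\ \big|\ Z=i\big\}+3\delta_i .$$

No conditioning is required on the left, since the nodes $U$ are independent of $Z$. Summing over $i$,

$$\sum_i\mathrm E\,|F_i-\langle\varphi_i,\varphi_{i+1}\rangle|\le3\beta+9\delta. \tag{2}$$

We next use the guess to compare the distributions of the three vectors $\varphi_i$. Let $\mu_i$ be the distribution of $V$ given $Z=i$, and let $\mu$ be their average. The best guess succeeds with probability $\frac13\sum_w\max_l\mu_l(w)$. The total variation distance from $\mu_i$ to $\mu$ is therefore

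$$\sum_w\big(\mu_i(w)-\mu(w)\big)^+\le\sum_w\big(\max_l\mu_l(w)-\mu(w)\big)=3\gamma .$$

For each $i$ we can thus construct a triple $(U_i,V_i,V_i^*)$ in which $(U_i,V_i)$ is distributed as $(U_i,V)$ given $Z=i$, the variable $V_i^*$ has distribution $\mu$, and $\Pr\{V_i\ne V_i^*\}\le3\gamma$. Take the three triples to be independent. Then $(U_0,U_1,U_2)$ retains its original distribution, so (2) still holds. The vectors $\psi_i=S'(V_i^*,\cdot)$ are independent and identically distributed, and

$$\mathrm E\,d(\varphi_i,\psi_i)\le\delta_i+3\gamma .$$

Put $\kappa_i=\langle\psi_i,\psi_{i+1}\rangle$. Replacing $\varphi_i$ by $\psi_i$ changes two of the three inner products, each by at most $2d(\varphi_i,\psi_i)$. Together with (2), this gives

$$\sum_i\mathrm E\,|F_i-\kappa_i|\le3\beta+9\delta+4(3\delta+9\gamma)\le36\Delta. \tag{3}$$

Take $x^*=\mathrm E\{\kappa_0^2\}$ and $y^*=\mathrm E\{\kappa_0\kappa_1\kappa_2\}$. By Lemma 3 this point lies in $\mathcal C_{|\Omega_V|}$. Since $F_0=F_0^2$ and all factors lie in $[-1,1]$,

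$$|F_0-\kappa_0^2|\le2|F_0-\kappa_0|,\qquad |F_0F_1F_2-\kappa_0\kappa_1\kappa_2|\le\sum_i|F_i-\kappa_i| .$$

The result follows from (3). ∎

**Theorem 2. (One Open Observation).** *There is a fixed graph with two decisions and one observed chance node for which it is undecidable whether the data suffice. The observed node and some unobserved chance nodes are open, and neither decision is open. Only the utility varies among the instances.*

**Proof.** Use the diagram above, in which only the utility depends on $t$. Fix a completion and take the points supplied by Lemma 4.

Each monomial of $\hat q_t$ is a product of at most $m$ variables, and all their values here lie in $[0,1]$. Consequently

$$|\hat q_t(x,y)-\hat q_t(x^*,y^*)|\le72m\|q_t\|\Delta=M\Delta .$$

Since $\hat q_t$ is affine in each pair, its value at $(x^*,y^*)$ is an average of its values at points whose pairs are $(1/n_j,1/n_j^2)$ with $n_j\le|\Omega_V|$. By (1),

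$$v(\text{accept})\ \ge\ \hat q_t(x^*,y^*)\ \ge\ \min\{q_t(1/n):1\le n_j\le|\Omega_V|\text{ for all }j\}. \tag{4}$$

If $t\notin\mathcal K$, the right side is positive. Accepting is then strictly better in every completion.

Conversely, given any positive integers $n_1,\dots,n_m$, we construct a completion with $v(\text{accept})=q_t(1/n)$. Let $U_{ji}$ be uniform on $\{1,\dots,n_j\}$, and let $R$ be an array of independent fair signs $R_{j,a}$, $1\le a\le n_j$. Put $S_{ji}=R_{j,U_{ji}}$, and let $F_{ji}$ indicate that $U_{ji}=U_{j,i+1}$. Let $V$ list the pairs $(U_{jZ},U_{j,Z+1})$, and compute $S'_j$, $S''_j$ and $F'_j$ from the $j$th pair by the same rules.

The event $Y$ never occurs, and $V$ is independent of $Z$. Given $V$, the mean of $S'_jS''_j$ is 1 if the entries of the $j$th pair agree and 0 otherwise, so it equals $F'_j$. Thus $\Delta=0$. Also $x_j=1/n_j$ and $y_j=1/n_j^2$, and (1) gives the stated value.

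If $t\in\mathcal K$, a zero of $p_t$ gives a completion in which declining is strictly better. Any $n$ with $n_1\ne t$ gives one in which accepting is strictly better. The data therefore suffice exactly when $t\notin\mathcal K$. ∎

In the example of Section 1, two outcomes for the report were enough to find out whether the decision could change. Nothing similar is true here.

**Corollary 4. (Number of Outcomes).** *For every computable function $g$, there is a $t$ for which accepting is strictly better in every completion with $|\Omega_V|\le g(t)$, although declining is strictly better in some completion.*

**Proof.** Otherwise, by (4), every $t\in\mathcal K$ would have a zero of $p_t$ with all coordinates at most $g(t)$. A finite search would then decide $\mathcal K$. ∎

## 7. Conclusions

The information requirements computed from an influence diagram's graph can be improved by using the data already assessed. When the outcomes of the observed chance variables are given, an algorithm can tell exactly whether the first decision is settled. With one such outcome set missing, along with those of some unobserved variables, no algorithm can. When several observations and later decisions are open, no algorithm has a better worst-case estimate of regret than the constant $1/2$, and every safe screening procedure sometimes asks for nearly everything in vain.

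These are worst-case results on diagrams built for the purpose. They do give a reason to elicit the outcomes of observed variables before other data, since that step alone makes the stopping question decidable.

One case remains unresolved. The margins in Theorem 2 become small as the encoded integers grow, and the gap in Theorem 1 uses open decisions. We do not know whether the minimax regret can be approximated when observed variables are open but all alternatives are given.
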